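# Uniformly fast exact simulation under polynomial restrictions, with applications to Brownian motion

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove that every family of densities proportional to $e^{Q}\prod_i R_i^{\lambda_i}$ on a semialgebraic set, with $Q$ and the $R_i$ semialgebraic, has an exact generator whose expected time is bounded uniformly over all coefficients and exponents. The dimension, and the number and degrees of the defining polynomials, are fixed. The model is the real RAM in which the real roots of a polynomial of bounded degree cost one unit of time. We deduce that the values, extremes, locations of extremes and exit times of Brownian motion over a fixed number of stages can be generated under any polynomial restriction of positive probability, at a cost that does not depend on that probability. For restrictions that involve exponentials, the statement is false, even for the single variable $B(1)$.

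KEYWORDS AND PHRASES. Random variate generation. Uniformly fast algorithms. Brownian motion. Rejection method. Semialgebraic sets. Rare events. Lower bounds.

MATHEMATICS SUBJECT CLASSIFICATION: Primary 65C10. Secondary 60J65, 14P10, 68Q17.

## Introduction

This paper gives a general answer to the question of why uniformly fast generators exist. A generator is *uniformly fast* if it is exact and its expected time is bounded over all values of the parameters.

Devroye (2010) built such generators for several restricted Brownian motions. Each construction cuts the parameter space into a few regimes and finds a dominating curve for each. The work grows quickly with the number of parameters: for interpolation of Brownian motion on an interval, he counts twelve regimes and leaves the problem for a separate study. It is not evident that finitely many regimes always suffice. In several dimensions the mass can gather near points, curves or singular surfaces, and these can merge as the parameters move.

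We prove three results.

(i) Every family of densities *of Pearson type*, in any fixed dimension and with any fixed number of parameters, has a uniformly fast generator (Theorem 1). No unimodality, convexity or knowledge of the normalization constant is needed.

(ii) The same holds for the values, maxima, minima, locations of extremes and exit times of Brownian motion over a fixed number of stages, conditional on any event of positive probability described by polynomial inequalities in these quantities (Theorem 2). We also obtain interpolation on an interval, and the joint maximum and its location for a meander with arbitrary endpoints.

(iii) Polynomials cannot be replaced by elementary functions. There are two elementary inequalities such that $B(1)$, conditioned on them, has no uniformly fast generator (Theorem 3).

We use the RAM model of Devroye (1986, 2010). Real numbers are stored exactly. Arithmetic, comparisons, $\exp$, $\log$, $\sin$, $\cos$, $\arctan$ and independent uniform variates cost one unit each. We add one instruction, customary in computational geometry (Sharir and Agarwal, 1995): *list the real roots of a nonzero polynomial whose degree is bounded by a constant of the program*.

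Some ability of this kind is implied by the results themselves. A uniformly fast generator for $B(1)$, given that it is within $\eta$ of the $j$-th real root of a polynomial, finds that root to any tolerance $\eta$ in bounded expected time. Our generators never solve a transcendental equation and never use truncation.

Theorems 1 and 2 are existence theorems. Their constants depend on the dimension and on the number and degrees of the polynomials, and we do not estimate them. Explicit algorithms remain preferable where they are known. Excursion areas and maxima of general Bessel bridges are not covered.

Earlier uniform bounds mostly concern single families or densities of a known shape, such as log-concave densities on the line with a known mode (Devroye, 1984, 2026; see also Hörmann, Leydold and Derflinger, 2004). Chopin (2011) obtains uniform acceptance rates for bivariate normal laws on rectangles. Botev (2017) treats normal laws on polyhedra, with guarantees in a tail regime. Exact methods for Brownian paths with restricted extremes were developed by Beskos, Peluchetti and Roberts (2012) and Pollock, Johansen and Roberts (2016), without uniformity over the restriction as their aim.

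Our proposals are closest to the tropical samplers of Borinsky (2023) and Borinsky, Sattelberger, Sturmfels and Telen (2023). These replace a polynomial by its largest monomial, and their efficiency depends on the coefficients and exponents. We remove that dependence by measuring each coordinate from a moving center, supplied by a preparation theorem. Preparing one variable at a time is the method used for parametric integrals by Comte, Lion and Rolin (2000) and Cluckers and Miller (2011).

We treat densities of Pearson type first, then Brownian motion, and then the lower bound. Two lemmas are proved in the Appendix.

## Notation

We write $B$ for Brownian motion, $N$ for a standard normal variable, and $U,U'$ for independent uniform $[0,1]$ variables. The parameter is $\theta\in\mathbb R^p$. Constants $C,C'$ may change from line to line and never depend on $\theta$ or on the variables. We write $f\asymp g$ if $f/C\le g\le Cf$.

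A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We use the standard facts on these objects, including semialgebraic choice and $C^1$ cell decomposition (van den Dries, 1998).

A fixed semialgebraic function can be evaluated in bounded time. Its value at $w$ is a root of one of the polynomials $P(w,\cdot)\not\equiv0$ that define its graph, and all these roots can be tested.

A function $f(\theta,x)$, $x\in\mathbb R^n$, is *of Pearson type* if

$$
f=\mathbb 1_A\exp\Big(Q+\sum_i\lambda_i(\theta)\log R_i+\sum_j\mu_j(\theta)\arctan S_j\Big). \tag{1}
$$

Here the sums are finite. The set $A$ and the functions $Q$, $R_i>0$ and $S_j$ are semialgebraic in $(\theta,x)$, while $\lambda_i$ and $\mu_j$ are semialgebraic in $\theta$ alone. As in Pearson's system, the logarithmic derivative in $x$ is algebraic. The class contains the nonnegative semialgebraic functions. It is closed under products, semialgebraic case distinctions and semialgebraic substitutions for $x$.

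Let $F(\theta,z)\ge0$ and $Z(\theta)=\int F(\theta,z)\,dz$. A *trial* for $F$ is a program with uniformly bounded expected time that does the following whenever $Z(\theta)<\infty$. It computes a nonrandom *weight* $W(\theta)$ with $Z\le W\le CZ$. If $W>0$, it then either fails or returns a point $X$, with

$$
\mathbb P\{X\in dz\}=\frac{F(\theta,z)}{W(\theta)}\,dz .
$$

If $Z>0$, repeating a trial until it succeeds is a uniformly fast generator. Trials combine in two ways.

MIXING. Trials for $F_1,\dots,F_k$ give a trial for their sum. Add the weights, and run the $i$-th trial with probability proportional to $W_i$.

THINNING. Suppose that $G\le H$, that $\int H\le C\int G$, and that a Bernoulli$(G/H)$ variable can be generated in uniformly bounded expected time. Then a trial for $H$ gives one for $G$: keep the returned point with probability $G/H$.

## Densities of Pearson type: The main result

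THEOREM 1. *In the RAM model with polynomial roots, every function $f$ of Pearson type has a trial. Consequently, over all $\theta$ with $0<Z(\theta)<\infty$, the density $f(\theta,\cdot)/Z(\theta)$ has a uniformly fast generator. Moreover, an unbiased estimate of $Z(\theta)$ with variance at most $CZ(\theta)^2$ is available in uniformly bounded expected time.*

The estimate is $W$ times the indicator of success. Since all coefficients and exponents can be put in $\theta$, one program serves all densities of a given format. In fixed dimension, the theorem covers the following laws, each under arbitrary semialgebraic restrictions of fixed format.

- The gamma, beta, generalized inverse Gaussian, Pearson IV, Dirichlet, Wishart, multivariate normal and multivariate Student laws.
- The Fisher–Bingham laws on a sphere, by stereographic projection.
- Posterior densities proportional to $\prod_i p_i(x)^{n_i}$ in multinomial models with polynomial cell probabilities $p_i$. The time is uniform over the counts $n_i$, even if the model is not identifiable.
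- Bessel processes and bridges of any real dimension greater than one, at a fixed number of times, uniformly over that dimension. Here we use $I_\nu(z)\propto z^\nu\int_{-1}^1e^{zu}(1-u^2)^{\nu-1/2}\,du$ and generate the variables $u$ as extra coordinates.

The next two sections prove Theorem 1.

## Densities of Pearson type: Tents

Integrating out a coordinate of (1) produces logarithms and takes us out of the class. We therefore work with a larger one. A *tent* is a function of $\theta$, $x\in\mathbb R^n$ and $s\in\mathbb R^m$ of the form

$$
\Lambda(\theta,x,s)=\exp\min_j\Big(\langle\alpha_j(\theta),s\rangle+\sum_k\gamma_{jk}(\theta)\log\rho_k(\theta,x)\Big). \tag{2}
$$

The index sets are finite, the functions $\alpha_j$, $\gamma_{jk}$ and $\rho_k>0$ are semialgebraic, and the $\gamma_{jk}$ are *bounded*. A product of tents is a tent.

PROPOSITION 1. *For all $n,m\ge0$, the product $F=f(\theta,x)\Lambda(\theta,x,s)$ of a function of Pearson type and a tent has a trial on $\mathbb R^{n+m}$.*

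Theorem 1 is the case $m=0$, $\Lambda=1$. The proof is by induction on $n$, for all $m$ at once. If $n=0$, then $f$ is a computable number and $-\log\Lambda$ is a maximum of affine functions of $s$ with computable coefficients. The cases $f=0$ and $m=0$ are trivial, and the next lemma handles the rest.

LEMMA 1. *Let $\varphi$ be the maximum of a fixed number of affine functions on $\mathbb R^m$, $m\ge1$, whose coefficients are the parameters. Then $e^{-\varphi}$ has a trial.*

PROOF. If $e^{-\varphi}$ is integrable, the sublevel sets of $\varphi$ are compact. Let $s_0$ be a minimizer, and put

$$
P=\{v:\varphi(s_0+v)\le\varphi(s_0)+1\}.
$$

Among the $m\times m$ matrices with columns in $P$, let $D$ maximize $|\det D|$. Both $s_0$ and $D$ can be chosen as semialgebraic functions of the coefficients.

By Cramer's rule, $P\subseteq D[-1,1]^m$. Thus $\varphi(s_0+Dz)\ge\varphi(s_0)+1$ when $\|z\|_\infty=1$. By convexity, for all $z$,

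$$
\varphi(s_0+Dz)-\varphi(s_0)\ge\|z\|_\infty-1\ge\|z\|_1/m-1 .
$$

This justifies the following algorithm.

```
ALGORITHM TENT
Generate z with m independent Laplace coordinates of scale m
s ← s₀ + Dz
If U exp(1 − ‖z‖₁/m) ≤ exp(φ(s₀) − φ(s)) then return s else fail
```

Its weight is $W=e^{1-\varphi(s_0)}(2m)^m|\det D|$. The simplex spanned by $0$ and the columns of $D$ lies in $P$, so $Z\ge e^{-1-\varphi(s_0)}|\det D|/m!$. Hence $W/Z\le e^2(2m)^m m!$. $\square$

## Densities of Pearson type: Removing one coordinate

We need two tools. The first is the semialgebraic case of the preparation theorem.

PROPOSITION 2 (van den Dries and Speissegger, 2002). *Let $h_1,\dots,h_l$ be semialgebraic functions of $(w,t)\in\mathbb R^k\times\mathbb R$. There is a finite partition of $\mathbb R^{k+1}$ into semialgebraic pieces such that, on each piece,*

$$
h_i(w,t)=\hat h_i(w)\,|t-c(w)|^{q_i}\,u_i(w,t),\qquad \tfrac12\le u_i\le\tfrac32,\qquad 1\le i\le l .
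$$

*Here $c,\hat h_i,u_i$ are semialgebraic, the $q_i$ are rational, and $t\ne c(w)$ on the piece. The center $c$ is the same for all $i$.*

The second tool concerns *globally subanalytic* functions. This class contains the semialgebraic functions, $\arctan$, and $\log$ restricted to $[1/2,3/2]$. It is closed under arithmetic, composition and finite suprema over globally subanalytic families. A function of one variable in the class is either eventually zero or asymptotic at infinity to a multiple of a rational power (van den Dries, 1986).

LEMMA 2. *Let $V(w,y)$ be globally subanalytic on a semialgebraic set whose fibers over $w$ are open intervals in $(0,\infty)$. Suppose that $V$ is $C^1$ in $y$ and that $|y\,\partial_yV|\le1$. Then the oscillation of $V$ on a fiber is bounded uniformly in $w$.*

PROOF. Let $\omega(r)$ be the supremum of $|V(w,y')-V(w,y)|$ over all $w$ and all $y\le y'\le ry$ in the fiber over $w$. This function is nondecreasing, globally subanalytic and at most $\log r$. It cannot grow like a positive power, so it is bounded. $\square$

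PROOF OF PROPOSITION 1. Let $n\ge1$, and assume the proposition for $n-1$. Write $x=(x',t)$ and $w=(\theta,x')$.

The derivative $\partial_t\log f$ is semialgebraic, because $\lambda_i$ and $\mu_j$ do not depend on $t$. (We set it to zero outside $A$, and wherever one of $Q,R_i,S_j$ is not differentiable in $t$.) Apply Proposition 2 to this derivative, to the $R_i$ and to the $\rho_k$. Fix a piece, and put

$$
y=|t-c(w)|,\qquad \sigma=\log y,\qquad \tau=(t-c(w))\,\partial_t\log f .
$$

On the piece we have

$$
R_i=\hat R_i(w)\,y^{r_i}u_i,\qquad \rho_k\asymp\hat\rho_k(w)\,y^{q_k},\qquad |\tau|\asymp\hat\tau(w)\,y^{q}. \tag{3}
$$

Here and below, positive functions of $w$ are given the value one where they are not needed.

Replace $\log\rho_k$ in (2) by $\log\hat\rho_k+q_k\sigma$. The result is a tent $\tilde\Lambda(w,\sigma,s)$, in which $x'$ plays the role of $x$ and $(\sigma,s)$ that of $s$. Since the $\gamma_{jk}$ are bounded, $\Lambda\asymp\tilde\Lambda$ on the piece, and $\log\tilde\Lambda$ is Lipschitz in $\sigma\in\mathbb R$ with some constant $L$. Set $K=2L+2$.

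By cell decomposition, the part of $A$ in the piece is a disjoint union of finitely many *bands*

$$
\{w\in\Omega,\ \ t=c(w)+\epsilon y,\ \ a(w)<y<b(w)\},\qquad \epsilon\in\{-1,1\},\quad 0\le a<b\le\infty,
$$

and of a set with finite fibers over $w$. The latter is null for every $\theta$. We can arrange that on each band:

- $Q$, $R_i$ and $S_j$ are $C^1$ in $t$;
- each of the conditions $a=0$ and $b=\infty$ holds everywhere or nowhere;
- one of $\tau\le-K$, $\tau\ge K$ and $|\tau|\le K$ holds throughout.

By mixing, it suffices to treat one band. In the coordinates $(x',\sigma,s)$, the restriction of $F$ to the band has density

$$
G=g\Lambda\asymp g\tilde\Lambda,\qquad g(w,\sigma)\stackrel{\rm def}{=}e^\sigma f(w,c+\epsilon e^\sigma),
$$

for $w\in\Omega$ and $\log a<\sigma<\log b$. Elsewhere $G=0$. Note that $\partial_\sigma\log g=1+\tau$. We will find a function $H$, computable in bounded time, which has a trial and satisfies

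$$
G\le H,\qquad \int H\,d\sigma\le C\int G\,d\sigma\quad\text{for all }(w,s). \tag{4}
$$

Thinning then finishes the proof. There are three regimes.

REGIME I: STEEP BANDS. Suppose that $\tau\le-K$. The function $\psi=\log(g\tilde\Lambda)$ is locally Lipschitz in $\sigma$, and its derivative is within $L+1$ of $\tau$. Hence, almost everywhere,

$$
1\le|\tau|/2\le-\partial_\sigma\psi\le2|\tau|. \tag{5}
$$

If $a=0$, then $\int G\,d\sigma=\infty$ for every $w\in\Omega$ and every $s$. When $\int F<\infty$, the set $\{x':(\theta,x')\in\Omega\}$ is therefore null, and the band can be discarded.

So assume $a>0$, and define

$$
T=2+\hat\tau a^q,\qquad \ell=\min\Big(\frac1T,\ 1-\frac ab\Big),\qquad y_0=a\Big(1+\frac\ell2\Big),\qquad \sigma_0=\log y_0 .
$$

The functions $\ell$ and $y_0$ are semialgebraic in $w$. Put $z=\sigma-\log a$. By (3) and $|\tau|\ge2$, we have $|\tau|\asymp T$ on the part of the band where $z\le1$.

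The interval $0<z<\ell$ lies in the band, since $\ell\le\log(b/a)$, and it contains $\sigma_0$. By (5), $\psi$ oscillates on it by at most $CT\ell\le C$. Thus

$$
\int G\,d\sigma\ge \ell\,e^{\psi(\sigma_0)}/C. \tag{6}
$$

Also by (5), throughout the band,

$$
e^{\psi(\sigma)-\psi(\sigma_0)}\le C\exp\Big(-\frac{T\min(z,1)}{C}-(z-1)_+\Big)\le\frac{C'}{1+T^2z^2}.
$$

Either $\ell=1/T$, or else $\ell=1-a/b\le1/2$, in which case $z\le2\ell$ on the whole band. In both cases,

$$
G\le H\stackrel{\rm def}{=}\frac{C\,\mathbb 1_\Omega(w)\,g(w,\sigma_0)\,\tilde\Lambda(w,\sigma_0,s)}{1+(\sigma-\sigma_0)^2/\ell^2}. \tag{7}
$$

Together, (6) and (7) give (4). The function $H$ is a Cauchy density in $\sigma$ multiplied by

$$
F'=\Big[C\pi\,\mathbb 1_\Omega\,\ell\,y_0\,f(w,c+\epsilon y_0)\Big]\times\tilde\Lambda(w,\log y_0,s).
$$

The bracket is of Pearson type in $(\theta,x')$. The second factor is a tent, with $y_0$ as an additional $\rho_k$ whose exponents are bounded. By induction $F'$ has a trial, and so does $H$.

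The case $\tau\ge K$ is the mirror image. The band is discarded if $b=\infty$. Otherwise take $T=2+\hat\tau b^q$, $\ell$ as before, $y_0=b/(1+\ell/2)$ and $z=\log b-\sigma$.

FLAT BANDS. Now suppose that $|\tau|\le K$. By (3),

$$
\log f=\beta(\theta)\,\sigma+\sum_i\lambda_i\log\hat R_i(w)+V(w,y), \tag{8}
$$

where

$$
\beta=\sum_i\lambda_ir_i,\qquad V=Q+\sum_i\lambda_i\log u_i+\sum_j\mu_j\arctan S_j .
$$

It is essential that $\beta$ depends on $\theta$ only. The function $V$ is globally subanalytic, and $y\,\partial_yV=\tau-\beta$. Lemma 2, applied to $V/(K+|\beta|)$, gives a constant $C_0\ge1$ such that on every fiber

$$
\operatorname{osc}V\le C_0(K+|\beta|). \tag{9}
$$

Split $\Omega$ into the *short* part, where $b\le e^{2C_0}a$, and the remaining *long* part.

REGIME II: SHORT FLAT BANDS. Take $\ell=1-a/b$, $y_0=(a+b)/2$ and $\sigma_0=\log y_0$. The length of the band in $\sigma$ is $\log(b/a)\asymp\ell$, and $\psi=\log(g\tilde\Lambda)$ has bounded oscillation on it. Therefore (6) and (7) hold, and we conclude as in Regime I.

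REGIME III: LONG FLAT BANDS. Here the length in $\sigma$ exceeds $2C_0$, so $\operatorname{osc}V\ge2C_0(|\beta|-K)$. Comparison with (9) shows that

$$
|\beta|\le3K,\qquad \operatorname{osc}V\le4C_0K .
$$

Redefine $\beta(\theta)$ as zero where $|\beta|>3K$. This makes $\beta$ bounded and changes nothing on the band. Choose a semialgebraic $y_0(w)\in(a,b)$ and put $\sigma_0=\log y_0$. By (8),

$$
g(w,\sigma)\asymp g(w,\sigma_0)\,e^{(\beta+1)(\sigma-\sigma_0)}
$$

on the band. With $J=3K+L+2$, define for all real $\sigma$

$$
H=C\,\mathbb 1_\Omega\,g(w,\sigma_0)\times e^{(\beta+1)(\sigma-\sigma_0)}\,\tilde\Lambda(w,\sigma,s)\,\min\Big(1,\Big(\frac{e^\sigma}{a}\Big)^{J},\Big(\frac{b}{e^\sigma}\Big)^{J}\Big).
$$

The entry with $a$ is omitted if $a=0$, and the entry with $b$ is omitted if $b=\infty$.

For $C$ large enough, $G\le H\le C'G$ on the band. Beyond a finite end of the band, $\log H$ decreases at rate at least one. The mass beyond that end is thus at most the value of $H$ at the end. Since $\log H$ is uniformly Lipschitz in $\sigma$, this value is at most a constant times the mass of the adjacent unit interval inside the band. This proves (4).

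The factor of $H$ before the sign $\times$ is of Pearson type in $(\theta,x')$. The remaining three factors are tents, with $(\sigma,s)\in\mathbb R^{m+1}$ in the role of $s$. By induction, $H$ has a trial. $\square$

The construction is summarized below. The weights of the bands depend on $\theta$ only, and the recursion ends with a call to TENT.

```
ALGORITHM PEEL (one trial for F = fΛ, n ≥ 1)
Choose a band with probability proportional to its weight
If the band is steep or short
   then run the trial for F′ to obtain (x′, s)
        σ ← σ₀ + ℓ tan(π(U − 1/2))
   else run the trial for H to obtain (x′, σ, s)
If that trial failed, or if U′H > G, then fail
Return (x′, c + ε exp(σ), s)
```

## Brownian motion on an interval

Densities with two barriers are theta series and are not of the form (1). Call $F$ *nearly of Pearson type* if there is an $f$ of Pearson type such that $F\le f\le CF$ and a Bernoulli$(F/f)$ variable can be generated in uniformly bounded expected time. This property is preserved by products and by semialgebraic case distinctions. By Theorem 1 and thinning, every such $F$ has a trial.

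Let $p_t(x,y)$ be the transition density of Brownian motion killed on leaving $(0,1)$. Put $\delta(x)=\min(x,1-x)$ and

$$
\kappa(t,x,y)=\frac{p_t(x,y)}{\delta(x)\delta(y)} .
$$

LEMMA 3. *The function $\kappa$ extends continuously to $t>0$, $x,y\in[0,1]$. It is nearly of Pearson type, and remains so when semialgebraic functions are substituted for its three arguments.* [Proof in the Appendix.]

INTERPOLATION. Condition $B$ on $B(0)=x$, $B(T)=y$ and on staying in $[0,1]$. Other intervals reduce to this one by scaling. For $0<t<T$, the density of $B(t)$ is proportional to

$$
\kappa(t,x,z)\,\delta(z)^2\,\kappa(T-t,z,y),\qquad 0<z<1 .
$$

It therefore has a generator that is uniformly fast over $t$, $T$ and $x,y\in[0,1]$, boundary points included. $\square$

## Brownian motion: Extremes, their locations and exit times

Consider a path made of a fixed number $k$ of consecutive *stages*. In each stage it moves as a Brownian motion with constant drift and constant positive volatility. The stage has a finite positive deadline. It may also have a barrier below its starting point, a barrier above it, or both. It ends at the deadline or on hitting a barrier, whichever comes first.

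The *record* of a stage consists of its duration, its end value, its maximum, its minimum, and the times of the two extremes. The initial position is part of $\theta$. The drift, volatility, deadline and barriers of a stage may be any semialgebraic functions of $\theta$ and of the earlier records. Let $Y\in\mathbb R^{6k}$ be the vector of all records.

THEOREM 2. *Fix such a scheme and a semialgebraic set $A\subseteq\mathbb R^{p+6k}$. In the RAM model with polynomial roots, the law of $Y$ given $(\theta,Y)\in A$ has a generator that is uniformly fast over all $\theta$ for which this event has positive probability. That probability has an unbiased estimate with uniformly bounded relative variance and expected cost.*

*There is also a uniformly fast generator when the end values of some barrier-free stages are prescribed. In that case the conditional law is defined by freezing these coordinates in the joint density below, and its integral over the event is assumed positive and finite.*

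PROOF. For an interval $[m,M]$ of width $\Delta$, let $q_t(x,y)$ be the killed transition density, with an inward derivative taken in each argument that equals $m$ or $M$. By scaling,

$$
q_t(x,y)=\frac{\chi(\tilde x)\chi(\tilde y)}{\Delta}\,\kappa\Big(\frac t{\Delta^2},\tilde x,\tilde y\Big),\qquad \tilde x=\frac{x-m}\Delta,\quad \tilde y=\frac{y-m}\Delta,
$$

where $\chi=\delta$ on $(0,1)$ and $\chi(0)=\chi(1)=1/\Delta$. By Lemma 3, $q$ is nearly of Pearson type in all of $t,x,y,m,M$.

Take first a stage with drift zero and volatility one, started at $x$, with deadline $t$. We use two known formulas. The time $s$ of exit from $(m,M)$ through $M$ has density $\frac12q_s(x,M)$. On the event that the path stays above $m$ up to time $t$, the maximum $M$, its location $s$ and the end value $y$ have joint density

$$
\tfrac12\,q_s(x,M)\,q_{t-s}(M,y) \tag{10}
$$

(Csáki, Földes and Salminen, 1987, applied to Brownian motion killed at $m$).

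Suppose that the minimum $m$ occurs at $s_1$ and the maximum $M$ at $s_2>s_1$. Cut the path at a fixed time $r\in(s_1,s_2)$. The first part has minimum $m$ at $s_1$ and stays below $M$. The second has maximum $M$ at $s_2$ and stays above $m$. Apply the Markov property at $r$, use (10) and its mirror image, and integrate over $B(r)$ by the Chapman–Kolmogorov equation. The joint density of $(m,s_1,M,s_2,y)$ is

$$
\tfrac14\,q_{s_1}(x,m)\,q_{s_2-s_1}(m,M)\,q_{t-s_2}(M,y). \tag{11}
$$

The order $s_2<s_1$ is symmetric. A stage that reaches its deadline has this density, restricted to values of $m$ and $M$ between the barriers.

If the stage ends at time $s_2<t$ on the upper barrier $M$, use the exit density for the second part. The joint density of $(m,s_1,s_2)$ is then

$$
\tfrac14\,q_{s_1}(x,m)\,q_{s_2-s_1}(m,M), \tag{12}
$$

for $m$ above the lower barrier. Exit through the lower barrier is symmetric.

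A volatility $v$ rescales time by $v^2$. A drift $\mu$ multiplies the density by

$$
\exp\Big(\frac{\mu(y-x)}{v^2}-\frac{\mu^2d}{2v^2}\Big),
$$

where $y$ is the end value and $d$ the duration. This factor is of Pearson type.

Pad (12) with two independent uniform coordinates. Record the way the stage ends by a sixth coordinate, uniform on $(0,1)$, $(1,2)$ or $(2,3)$. Each stage now has a density on $\mathbb R^6$. By the strong Markov property, the joint density of all stages is the product of these densities, and it is nearly of Pearson type.

The vector $Y$ is a semialgebraic function of $\theta$ and these $6k$ coordinates. We may therefore multiply by the indicator of $(\theta,Y)\in A$ and obtain a trial. The integral $Z$ is the probability of the event, which gives the first two claims. For the last, move the prescribed coordinates into $\theta$. $\square$

SPECIAL CASE: MEANDERS AND EXCURSIONS. Take Brownian motion from $a$ to $b$ in unit time, conditioned to stay positive. By (10), its maximum and the location of the maximum have joint density proportional to

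$$
q_s(a,M)\,q_{1-s}(M,b),\qquad M>\max(a,b),\quad 0<s<1,
$$

where $q$ refers to $[0,M]$. With our boundary convention, the formula also gives the limits $a=0$ and $b=0$. So this pair has a generator that is uniformly fast over all $a,b\ge0$. Devroye (2010) treats the maximum for $a=0$ and mentions two nonzero endpoints, and the location, as possible extensions. $\square$

## Restrictions that are not polynomial

The next result holds even if the machine can also truncate and the program contains arbitrary real constants.

THEOREM 3. *Consider the law of $N$ conditional on*

$$
N+e^{N}>a,\qquad N+e^{\sqrt2N}<b,
$$

*for all $(a,b)$ that make this event nonempty. In the RAM model with polynomial roots and truncation, every exact generator for this family has unbounded expected time on a bounded set of parameters.*

The event is an interval, which shrinks to a point as $(a,b)$ approaches the curve

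$$
\Gamma(s)=\big(s+e^s,\ s+e^{\sqrt2s}\big).
$$

We will show that a bounded computation cannot detect this curve.

An *expression* is a straight-line program in $a$, $b$, the uniform variates $u=(u_1,u_2,\dots)$, the integers and the constants of the generator. It may use arithmetic, $\exp$, $\log$, $\sin$, $\cos$, $\arctan$ and the $j$-th real root of a polynomial. It is *regular* at a point if all its operations are defined there and all its polynomials have nonzero leading coefficient and only simple complex roots. It is then analytic near that point.

LEMMA 4. *Fix $u$, and let the expression $F(a,b)$ be regular at $\Gamma(s_0)$.*

*(i) If $F(\Gamma(s))=0$ for all $s$ near $s_0$, then $F$ vanishes on a neighborhood of $\Gamma(s_0)$ in the plane.*

*(ii) The identity $F(\Gamma(s))=s$ cannot hold for all $s$ near $s_0$.*

[Proof in the Appendix.]

PROOF OF THEOREM 3. Call $s_0$ *generic* for $u$ if, for every expression $F$ regular at $\Gamma(s_0)$, neither $F(\Gamma(s))$ nor $F(\Gamma(s))-s$ has an isolated zero at $s_0$. This is a Borel condition on $(s_0,u)$. There are countably many expressions, so for each $u$ it excludes only countably many $s_0$. By Fubini's theorem, we can fix an $s_0$ that is generic for almost every $u$.

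Put $\theta_0=\Gamma(s_0)$ and $\theta_n=\theta_0+(-1/n,1/n)$. The event for $\theta_n$ is an interval that shrinks to $s_0$. Fix a $u$ for which $s_0$ is generic and the generator returns a point of the correct interval at every $\theta_n$, $n\ge1$. Almost every $u$ qualifies.

By genericity and Lemma 4(i), an expression that is regular and zero at $\theta_0$ vanishes near $\theta_0$. Hence the germs of regular expressions form a field, on which evaluation at $\theta_0$ is injective.

We claim that for each $T$ there is a neighborhood of $\theta_0$ on which the first $T$ steps execute the same instructions, and all stored values are given by regular expressions. This follows by induction on the steps.

- A comparison has a locally constant outcome, since a difference that vanishes at $\theta_0$ vanishes nearby.
- A truncation is locally constant, by the same argument applied to $F-\lfloor F(\theta_0)\rfloor$.
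- A division or logarithm that is illegal at $\theta_0$ would be illegal nearby, and so at $\theta_n$ for large $n$. This does not happen. The same argument excludes the zero polynomial in a root instruction.
- In a root instruction, replace the polynomial by its square-free part over the field of germs. This has the same roots near $\theta_0$. Its leading coefficient and discriminant are nonzero germs, so they are nonzero at $\theta_0$. The real roots are thus regular expressions.

Suppose that the generator halts within $T$ steps for infinitely many $\theta_n$. Then its output near $\theta_0$ is a regular expression $F$, and $F(\theta_0)=\lim F(\theta_n)=s_0$. By genericity, $F(\Gamma(s))=s$ near $s_0$, contrary to Lemma 4(ii).

So the running time at $\theta_n$ tends to infinity almost surely. By Fatou's lemma, so does its mean. $\square$

## Appendix

PROOF OF LEMMA 3. Let $\phi$ be the normal density with variance $t$, and put $\xi=\delta(x)$, $\eta=\delta(y)$. We use the two classical expansions

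$$
p_t(x,y)=2\sum_{n\ge1}e^{-n^2\pi^2t/2}\sin(n\pi x)\sin(n\pi y)=\sum_{n\in\mathbb Z}\big(\phi(2n+y-x)-\phi(2n+y+x)\big).
$$

Since $|\sin(n\pi x)|\le n\pi\xi$, the first gives the continuous extension of $\kappa$. For a small constant $t_0\le1/8$, define

$$
h=\begin{cases}
\phi(x-y)/(t+\xi\eta)&\text{if }t\le t_0,\ (x-\frac12)(y-\frac12)\ge0,\\[2pt]
\phi(x-y)/\big((t+\xi)(t+\eta)\big)&\text{if }t\le t_0,\ (x-\frac12)(y-\frac12)<0,\\[2pt]
e^{-\pi^2t/2}&\text{if }t>t_0 .
\end{cases}
$$

This is a semialgebraic function times the exponential of a semialgebraic function. It is therefore of Pearson type after any semialgebraic substitution.

We show that $\kappa\asymp h$, and that $\kappa$ is the sum of an explicit series whose $j$-th term is at most $C2^{-j}h$ in absolute value. Two-sided bounds of this kind are known (Pyć, Serafin and Żak, 2015), but we also need the tails. We may assume $\xi\eta>0$, since the bounds and the terms extend to the boundary by continuity.

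*Small $t$.* Put

$$
D_j=\phi(j+\xi+\eta)+\phi(j-\xi-\eta)-\phi(j+\xi-\eta)-\phi(j-\xi+\eta)=\int_{-\xi}^{\xi}\int_{-\eta}^{\eta}\phi''(j+u+v)\,dv\,du .
$$

Grouping terms in the second expansion gives $p_t=-D_0/2-D_2-D_4-\cdots$ in the first case of the definition of $h$, and $p_t=D_1+D_3+\cdots$ in the second.

In the first case, the leading term is

$$
-D_0/2=\phi(x-y)\big(1-e^{-2\xi\eta/t}\big)\asymp\xi\eta h .
$$

In the second case, put $\alpha=2\xi(1-\eta)/t$ and $\beta=2\eta(1-\xi)/t$. Then

$$
D_1=\phi(x-y)\Big[(1-e^{-\alpha})(1-e^{-\beta})-e^{-\alpha-\beta}\big(1-e^{-4\xi\eta/t}\big)\Big].
$$

We have $\xi/t\le\alpha\le2\xi/t$ and $\eta/t\le\beta\le2\eta/t$. The subtracted term is thus at most

$$
4t\,\alpha\beta\, e^{-\alpha-\beta}\le4t(1-e^{-\alpha})(1-e^{-\beta}).
$$

Hence $D_1\asymp\xi\eta h$. In both cases the constants do not depend on $t_0\le1/8$.

For $j\ge2$, the integral formula gives $|D_j|\le4\xi\eta(j+1)^2t^{-2}\phi(j-1)$. Also $h\ge\phi(1/2)$ in the first case and $h\ge\phi(1)$ in the second. So every term after the leading one satisfies

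$$
\frac{|D_j|}{\xi\eta h}\le4(j+1)^2t^{-2}e^{-j/(8t)} .
$$

Given $\varepsilon>0$, this is at most $\varepsilon2^{-j}$ for all $j\ge2$ and $t\le t_0$, provided $t_0$ is small enough. Both claims follow for $t\le t_0$.

*Large $t$.* For $t>t_0$, the $n$-th term of the sine series for $\kappa$ is at most

$$
2\pi^2n^2e^{-(n^2-1)\pi^2t/2}\,h\le C2^{-n}h
$$

in absolute value. The first term is at least $8h$, so $\kappa\ge h$ for all $t$ beyond some $t_1$. On $[t_0,t_1]\times[0,1]^2$, the function $\kappa$ is continuous. It is also positive there, by the bound for small $t$ and the identity

$$
\kappa(t+t',x,y)=\int_0^1\kappa(t,x,z)\,\delta(z)^2\,\kappa(t',z,y)\,dz .
$$

Hence $\kappa\asymp h$ everywhere.

Finally, choose $C$ with $\kappa\le Ch$, and decide whether $UCh\le\kappa$ by the series method (Devroye, 1986). After $j$ terms the remainder is at most $C'2^{-j}h$, so the comparison is still undecided with probability $O(2^{-j})$. The expected time is uniformly bounded. $\square$

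PROOF OF LEMMA 4. We use the theorem of Ax (1971). If $r\ge1$ analytic germs $x_1,\dots,x_r$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(x_1,\dots,x_r,e^{x_1},\dots,e^{x_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Write the trigonometric functions and $\arctan$ in terms of complex exponentials and logarithms. Then $F$ belongs to the last ring of a finite tower of rings of holomorphic germs at $\Gamma(s_0)$. The tower starts with $\mathbb C[a,b]$, and each ring $\mathcal R'$ is obtained from its predecessor $\mathcal R$ in one of two ways:

(A) adjoin a germ that is algebraic over $\mathcal R$;

(E) adjoin $x,e^x,e^{-x}$, where $x\in\mathcal R$ or $e^x\in\mathcal R$.

A bar denotes restriction to $\Gamma$, which gives a germ in $s$. Let $x_1,x_2,\dots$ be the germs $x$ used in steps (E) up to $\mathcal R$. Let $\mathcal V$ be the $\mathbb Q$-span of the $\bar x_j$ modulo constants, and let $r=\dim\mathcal V$. We prove by induction that

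$$
\operatorname{trdeg}\mathcal R=\operatorname{trdeg}\bar{\mathcal R}=r+2,\qquad s\text{ is transcendental over }\bar{\mathcal R}. \tag{13}
$$

A surjective homomorphism of integral $\mathbb C$-algebras of the same finite transcendence degree is injective. So (13) implies that restriction is injective on $\mathcal R$, which is (i). It also implies (ii).

Since $e^s=\bar a-s$ and $e^{\sqrt2s}=\bar b-s$, Ax's theorem applied to $s$ and $\sqrt2s$ gives (13) for $\mathbb C[a,b]$. Step (A) preserves (13), because by injectivity the algebraic equation stays nontrivial after restriction. For step (E) there are two cases.

*Case 1: $\bar x\in\mathcal V$.* There are integers $n_0>0$ and $n_j$ such that $z=n_0x-\sum n_jx_j$ has constant restriction. Either $z$ or $e^z$ lies in $\mathcal R$. By injectivity, $z$ is constant. Then $x$ and $e^{\pm x}$ are algebraic over $\mathcal R$, and we are back to step (A).

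*Case 2: $\bar x\notin\mathcal V$.* We claim that $s$, $\sqrt2s$, $\bar x$ and a basis of $\mathcal V$ chosen among the $\bar x_j$ are linearly independent modulo constants. Otherwise there are integers $n_0\ge0$, $n_j$ and $(k,l)\ne(0,0)$ with

$$
(k+l\sqrt2)s=n_0\bar x-\sum n_j\bar x_j+\text{constant}.
$$

If $x\in\mathcal R$, this puts $s$ in $\bar{\mathcal R}$. If $e^x\in\mathcal R$, it puts $(\bar a-s)^k(\bar b-s)^l$ in $\bar{\mathcal R}$. The latter is a nonconstant rational function of $s$ over the fraction field of $\bar{\mathcal R}$, because $\bar a\ne\bar b$. Both conclusions contradict the transcendence of $s$.

By Ax's theorem, the field generated by $\bar{\mathcal R}'$ and $s$ has transcendence degree at least $r+4$. On the other hand,

$$
\operatorname{trdeg}\bar{\mathcal R}'\le\operatorname{trdeg}\mathcal R'\le r+3 .
$$

So both degrees equal $r+3$, and $s$ is transcendental over $\bar{\mathcal R}'$. $\square$
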